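# The matrix-vector complexity of the sum of norms problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baes has shown, by smoothing in Euclidean Jordan algebras, that $\sum_{j=1}^p\|A_jx-b_j\|$ can be minimized on a ball of radius $R$ in $\mathcal O(MR/\epsilon)$ iterations, where $M=\sum_j\|A_j\|$. We determine how far this estimate can be improved when only the products with the stacked matrix $A$ and its transpose are counted. For blocks of size $m\times n$, the optimal number of products is of order
$$\min\{n,\ pm,\ \lceil MR/\epsilon\rceil,\ \lceil m^{1/3}(MR/\epsilon)^{2/3}\rceil\},$$
for deterministic and randomized methods alike. The lower bound holds more generally for every class of matrices closed under right multiplication by contractions. It is expressed through the singular values of $A$ after the best reweighting of its blocks. A deterministic smoothing scheme attains it within a factor $\mathcal O(\sqrt{\ln 2p})$ on every such class. The factor is an absolute constant if the class is generated by one matrix or defined by bounds on the norms of the blocks.

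## 1 Introduction

The smoothing techniques of Nesterov [Nes05] have been carried over to Euclidean Jordan algebras by Baes [Bae06]. His main application is the problem
$$f^*:=\min_{\|x\|\le R}f(x),\qquad f(x):=\sum_{j=1}^p\|A_jx-b_j\|, \tag{1}$$
which he solves with absolute tolerance $\epsilon$ in $\mathcal O(MR/\epsilon)$ iterations, where $M=\sum_j\|A_j\|$. Interior-point methods for (1) solve a linear system at every step [XY97, MO25]. An iteration of the smoothing scheme only multiplies a vector by the stacked matrix $A$, and another one by $A^T$.

The number of such products has been studied for several neighboring problems. For deterministic methods, the order $1/\epsilon$ is optimal for linear equations [Nem92] and for bilinear saddle-point problems [OX21]. Braverman, Hazan, Simchowitz, and Woodworth [BHSW20] have bounded randomized methods for linear regression, with logarithmic losses. Dereziński, Epperly, and Meyer [DEM26] have obtained sharp randomized bounds for linear systems whose dimension exceeds the sixth power of the condition number.

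Faster rates are possible when the singular values decay. Karmarkar, O'Carroll, and Sidford [KOS25] solve composite games on two Euclidean unit balls with $\mathcal O((\|A\|_F/\epsilon)^{2/3})$ products, and give similar bounds for the other Schatten norms; see [LZX23] for lower bounds up to logarithms. The exponent $2/3$ is also optimal for deterministic methods in matrix games on a simplex [KS25, KOS26]. After a rescaling of the blocks, the Frobenius estimate suggests the order $m^{1/3}(MR/\epsilon)^{2/3}$ for (1) when every block has $m$ rows. However, each of the above lower bounds rests on one family of matrices, designed for one normalization. They do not tell us what is possible for a prescribed family of blocks.

Which quantity should then replace $M$? We show that, for methods making about $k$ products, it is
$$s_k(A):=\inf_{\omega}\ \sigma_k\begin{pmatrix}\omega_1^{-1/2}A_1\\ \vdots\\ \omega_p^{-1/2}A_p\end{pmatrix},$$
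where $\omega$ ranges over the positive probability vectors and $\sigma_k$ is the $k$th largest singular value. For *every* block matrix $B$, a randomized method making $N$ products has an error of at least $10^{-4}Rs_{32N}(B)/N$, with probability above $1/2$, on some instance with $A=BG$ and $\|G\|\le1$. There is no logarithmic loss and no further condition on the dimension. Together with a new upper bound, this settles the complexity of (1), up to absolute constants, for all sizes of the blocks and all bounds on their norms. We count products only: our scheme stores a subspace and solves an explicit convex problem on it at each step.

Section 2 describes the model and states the general theorem. Section 3 gathers the facts on Gaussian matrices that we use. The lower bound is proved in Section 4 and the upper bound in Section 5. In Section 6, we evaluate both for blocks of bounded norm, which covers the setting of [Bae06].

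## 2 Weights and complexity in the sum of norms problem

The block $A_j$ has size $m_j\times n$, so that $A$ maps $\mathbb R^n$ to $Y:=\mathbb R^{m_1}\times\dots\times\mathbb R^{m_p}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $P_E$ for the orthogonal projector on a subspace $E$. Singular values beyond the rank are zero. We put
$$\|y\|_Y:=\sum_j\|y_j\|,\qquad Q:=\{x\in\mathbb R^n:\|x\|\le R\},\qquad U:=\{u\in Y:\|u_j\|\le1\text{ for all }j\}.$$

Let $\Omega$ be the set of positive probability vectors of $\mathbb R^p$. For $\omega\in\Omega$, let $A_\omega$ be the matrix with blocks $\omega_j^{-1/2}A_j$. Thus $s_k(A)=\inf_{\omega\in\Omega}\sigma_k(A_\omega)$, which is nonincreasing in $k$. The Cauchy-Schwarz inequality gives
$$\|Ax\|_Y\le\|A_\omega x\|. \tag{2}$$

In [Bae06], each term of (1) is regarded as a largest eigenvalue in a Jordan spin algebra, and is smoothed by an entropy with weight proportional to $\|A_j\|$. For the weights $\omega_j=\|A_j\|/M$, one has $\sigma_1(A_\omega)\le M$. In passing from $M$ to $s_k(A)$, we therefore change both the weights and the index of the singular value.

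**Definition 2.1** A *method* for a class $\mathcal A$ of block matrices of fixed sizes knows $\mathcal A$, $b$, $R$, and $\epsilon$. It learns about $A\in\mathcal A$ through *products* $Ax$ or $A^Tu$, with $x\in\mathbb R^n$ and $u\in Y$ chosen adaptively. Its other computations are unrestricted, apart from measurability. It returns a point $\hat x\in Q$.

We denote by $N(\mathcal A,\epsilon)$ the least positive integer $N$ such that some randomized method, making at most $N$ products, achieves $f(\hat x)-f^*\le\epsilon$ with probability at least $1/2$ for every $A\in\mathcal A$ and $b\in Y$. The corresponding number for deterministic methods is $N_{\rm det}(\mathcal A,\epsilon)$. ■

A method that knows $A$ needs no product, so a lower bound must concern a class of matrices.

**Definition 2.2** A nonempty class $\mathcal A$ is *stable* if $AG\in\mathcal A$ whenever $A\in\mathcal A$, $G\in\mathbb R^{n\times n}$, and $\|G\|\le1$. The stable class *generated* by $B$ is $\{BG:\|G\|\le1\}$. We set
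$$K(\mathcal A,\epsilon):=\min\{k\ge1:\ Rs_k(A)\le k\epsilon\ \text{ for all }A\in\mathcal A\}.$$
This number is at most $n+1$. ■

**Theorem 2.1** *Let $\mathcal A$ be a stable class and $K:=K(\mathcal A,\epsilon)$. Then*
$$10^{-4}K\le N(\mathcal A,\epsilon)\le N_{\rm det}(\mathcal A,\epsilon)\le410\sqrt{\ln(2p)}\,K.$$
*If $\mathcal A$ is generated by one matrix, then $N_{\rm det}(\mathcal A,\epsilon)\le320K$.*

This statement combines Corollaries 4.1 and 5.1 below. ■

We do not know whether the factor $\sqrt{\ln(2p)}$ can be removed for all stable classes.

**Example 2.1** Let $A_1$ be the identity of $\mathbb R^n$, and let $A_2,\dots,A_p$ all equal the same row of norm one. Then $M=p$. For $2\le k\le n$, we have $\sigma_k(A_\omega)=\omega_1^{-1/2}$. The weights of [Bae06] give the value $\sqrt p$, whereas $s_k(A)=1$. The class generated by $A$ has a complexity of order $\min\{n,\lceil R/\epsilon\rceil\}$, whatever $p$ is. ■

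## 3 Gaussian matrices

A vector or a matrix is called *Gaussian* when its entries are independent standard normal variables. The letter $\gamma$ denotes a standard normal variable. Observe that $\mathbb P(|\gamma|\le t)\le\sqrt{2/\pi}\,t$, and that the ratio of the two sides tends to $1$ as $t\downarrow0$.

**Proposition 3.1** *For every matrix $C$ and a Gaussian vector $g$, we have*
$$\sqrt{2/\pi}\,\|C\|_F\le\mathbb E\|Cg\|\le\|C\|_F.$$

**Proof**
By rotational invariance, we may assume that $C$ is diagonal, with entries $c_i$. For the first inequality, take expectations in $\sum_ic_i^2|g_i|\le\|C\|_F\|Cg\|$. The second one is Jensen's inequality. ■

**Theorem 3.1 (Gordon's inequalities)** *Let $\chi$ be a seminorm on $\mathbb R^n$ with $\chi\le\tau\|\cdot\|$. If $g\in\mathbb R^n$ and $\Gamma\in\mathbb R^{n\times d}$ are Gaussian, then*
$$\mathbb E\min_{\|z\|=1}\chi(\Gamma z)\ge\mathbb E\chi(g)-\tau\sqrt d,\qquad \mathbb E\max_{\|z\|=1}\chi(\Gamma z)\le\mathbb E\chi(g)+\tau\sqrt d.$$

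See [Gor85]. The case of a seminorm follows from that of a norm by approximation. ■

**Proposition 3.2** *Let $\Gamma\in\mathbb R^{d\times d}$ be Gaussian, with $d\ge3$, and let $h$ be a fixed unit vector.*

1. *$\mathbb P(\|\Gamma\|>3\sqrt d)\le e^{-d/2}$.*
2. *Let $a_0$ be a unit left singular vector for the smallest singular value of $\Gamma$. Conditionally on the singular values, $\mathbb P(|\langle a_0,h\rangle|\le t)\le t\sqrt d$ for every $t\ge0$.*

The first item is contained in Theorem II.13 of [DS01]. For the second, rotational invariance shows that $a_0$, with a random sign, is uniform on the sphere and independent of the singular values. A coordinate of such a vector has density at most $\sqrt{d/(2\pi)}$. ■

The next statement is the usual conditioning argument; see [BHSW20] for its version for Wishart matrices.

**Proposition 3.3** *Suppose that a deterministic procedure makes a fixed number of adaptive products with a Gaussian matrix $\Gamma$ and its transpose. Let $F$ be the span of the vectors multiplied by $\Gamma$, and $F'$ the span of those multiplied by $\Gamma^T$. Conditionally on the answers, $\Gamma$ has the law of*
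$$\Gamma_0+(I-P_{F'})\tilde\Gamma(I-P_F),$$
*where $\Gamma_0:=\Gamma P_F+P_{F'}\Gamma(I-P_F)$ is determined by the answers, and $\tilde\Gamma$ is an independent Gaussian matrix.*

**Proof**
Each product reveals the orthogonal projection of $\Gamma$, for the Frobenius scalar product, on a subspace determined by the earlier answers. The projections of a Gaussian vector on orthogonal subspaces are independent. By induction, the component of $\Gamma$ orthogonal to all the revealed subspaces is still standard normal on their orthogonal complement. This component is $(I-P_{F'})\Gamma(I-P_F)$. ■

## 4 A lower bound on the number of products

This section is devoted to the following statement.

**Theorem 4.1** *Let $B$ be a block matrix and $N\ge1$ an integer with $s_{32N}(B)>0$. For every randomized method making at most $N$ products, there exist $G\in\mathbb R^{n\times n}$ with $\|G\|\le1$ and $b\in Y$ such that, for $A=BG$, we have $f^*=0$ and*
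$$\mathbb P\left(f(\hat x)>10^{-4}\,\frac{R\,s_{32N}(B)}N\right)>\frac12.$$

We first show that a Gaussian linear system cannot be solved accurately with a number of products equal to half its dimension. We then place such a system inside $B$.

For the first step, we estimate in two ways the probability that the procedure succeeds while the matrix is almost singular. The use of a hidden Gaussian block comes from [BHSW20], and testing the inverse on a random vector comes from [SST06].

**Lemma 4.1** *Let $d\ge4$ be even, let $\Gamma\in\mathbb R^{d\times d}$ be Gaussian, and let $h$ be a fixed unit vector. Suppose that a deterministic procedure makes at most $d/2-1$ products with $\Gamma$ and $\Gamma^T$, and returns a point $x$ whose norm is bounded by a constant $\kappa$. Then, for every $\rho>0$,*
$$\mathbb P(\|\Gamma x-h\|\le\rho)\le4\rho\sqrt d.$$

**Proof**
Let the procedure compute $\Gamma x$ as a last product. The event $\mathcal S:=\{\|\Gamma x-h\|\le\rho\}$ is then determined by the answers. With the notation of Proposition 3.3, so is the subspace $Z:=(F'+\Gamma F)^\perp$, and $\dim Z\ge d/2$.

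Almost surely, $\Gamma$ is invertible. For a unit vector $a$, let $v$ be a unit vector spanning the kernel of $(I-aa^T)\Gamma$. Then $\Gamma v=\langle\Gamma^Ta,v\rangle a$, so that
$$\|\Gamma^{-1}a\|=1/|\langle\Gamma^Ta,v\rangle|.$$
If $a$ is fixed in advance, $\Gamma^Ta$ is Gaussian and independent of $(I-aa^T)\Gamma$. Hence
$$\|\Gamma^{-1}a\|\ \text{ has the law of }\ 1/|\gamma|. \tag{3}$$

Now condition on the answers and fix a unit vector $a\in Z$. We have $a^T\Gamma_0=0$ and $P_{F'}a=0$. By Proposition 3.3, $\Gamma^Ta$ is a centered normal vector with covariance $I-P_F$, independent of $(I-aa^T)\Gamma$. Given also $v$, the variable $\langle\Gamma^Ta,v\rangle$ is thus centered normal with variance at most one. Consequently,
$$\mathbb P(\|\Gamma^{-1}a\|\ge t\mid\text{answers})\ge\mathbb P(|\gamma|\le1/t). \tag{4}$$

Let $\xi$ be a Gaussian vector independent of $\Gamma$, and put
$$\xi':=P_Z\xi,\qquad\alpha(t):=\mathbb P(\mathcal S\text{ and }\|\Gamma^{-1}\xi'\|\ge t).$$
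We apply (4) to $a=\xi'/\|\xi'\|$, conditionally on $\xi$. Fatou's lemma and Proposition 3.1 give
$$\liminf_{t\to\infty}t\alpha(t)\ge\sqrt{2/\pi}\ \mathbb E\big[\mathbf 1_{\mathcal S}\|\xi'\|\big]\ge\sqrt{2/\pi}\,\sqrt{d/\pi}\ \mathbb P(\mathcal S). \tag{5}$$

To bound $\alpha(t)$ from above, let $\sigma$ be the smallest singular value of $\Gamma$, and let $\psi:=\mathbb P(\|\Gamma^{-1}\xi\|\ge t\mid\Gamma)$. The variable $\psi$ depends only on the singular values. By (3), the event $\|\Gamma^{-1}\xi\|\ge t$ has probability at most $\sqrt{2/\pi}\,\|\xi\|/t$ given $\xi$. On this event, $\sigma\le\|\xi\|/t$. Therefore
$$\mathbb E\psi\le\sqrt{2/\pi}\,\frac{\sqrt d}t,\qquad\mathbb E[\sigma\psi]\le\sqrt{2/\pi}\,\frac d{t^2}.$$

Given $\Gamma$, the vector $\xi'$ is the midpoint of the two Gaussian vectors $\xi$ and $2\xi'-\xi$. Hence $\mathbb P(\|\Gamma^{-1}\xi'\|\ge t\mid\Gamma)\le2\psi$. Moreover, on $\mathcal S$, the vector $a_0$ of Proposition 3.2 satisfies
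$$|\langle a_0,h\rangle|\le\rho+|\langle\Gamma^Ta_0,x\rangle|\le\rho+\kappa\sigma.$$
The second item of that proposition yields
$$\alpha(t)\le2\,\mathbb E[\mathbf 1_{\mathcal S}\psi]\le2\sqrt d\ \mathbb E[(\rho+\kappa\sigma)\psi]\le2\sqrt{2/\pi}\left(\frac{\rho d}t+\frac{\kappa d^{3/2}}{t^2}\right).$$
Comparing with (5), we obtain $\mathbb P(\mathcal S)\le2\rho\sqrt{\pi d}\le4\rho\sqrt d$. ■

The second lemma says that if no weights make $B$ small, then $\|Bx\|_Y$ dominates a Euclidean norm on a large subspace. Its proof uses a truncated form of Lewis' extremal choice of weights [Lew78] (see [MO25] for blocks), followed by a random section as in [FLM77].

**Lemma 4.2** *If $s:=s_{8d}(B)>0$, there exists $V\in\mathbb R^{n\times d}$ with $\|V\|\le1$ such that*
$$\|BVz\|_Y\ge\frac s6\|z\|\qquad\text{for all }z\in\mathbb R^d.$$

**Proof**
We may discard the zero blocks, since this does not change $s$. Put $\tau:=s/\sqrt2$ and
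$$S(\omega):=\tau^{-2}B_\omega^TB_\omega=\tau^{-2}\sum_jB_j^TB_j/\omega_j.$$
For every $\omega\in\Omega$, this matrix has at least $8d$ eigenvalues that are at least $2$.

Let $\varphi(t):=\ln t+1/t-1$ for $t\ge1$, and $\varphi(t):=0$ for $t\le1$. This function is nonnegative and continuously differentiable. For $t\ge1$, we have $t\varphi'(t)=1-1/t$ and $0\le\varphi'(t)\le1/4$.

The function $\omega\mapsto\operatorname{tr}\varphi(S(\omega))$ tends to infinity when some $\omega_j$ tends to zero. It therefore has a minimizer $\omega\in\Omega$. Write $S:=S(\omega)$ and $T:=\varphi'(S)^{1/2}$. The gradient of the spectral function $\operatorname{tr}\varphi$ at $S$ is $\varphi'(S)$; see [Lew96], or Theorem 3.8 in [Bae06]. The Lagrange conditions thus provide a number $D$ such that
$$\|B_jT\|_F^2=\tau^2D\,\omega_j^2\qquad\text{for all }j. \tag{6}$$
Dividing by $\tau^2\omega_j$ and summing, we get $D=\operatorname{tr}(S\varphi'(S))\ge4d$. Since $\varphi'$ vanishes below $1$, we have $\|T\|_F^2\le D$. Also, $\|T\|\le1/2$.

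Consider the seminorm $\chi(x):=\|BTx\|_Y$. By (2),
$$\chi(x)^2\le\tau^2\langle S\varphi'(S)x,x\rangle\le\tau^2\|x\|^2.$$
By (6) and Proposition 3.1, $\mathbb E\chi(g)\ge\sqrt{2/\pi}\,\tau\sqrt D$. Let $\Gamma\in\mathbb R^{n\times d}$ be Gaussian. We apply Theorem 3.1 to $\chi$ and to $x\mapsto\|Tx\|$, and use $\sqrt d\le\sqrt D/2$:
$$\mathbb E\min_{\|z\|=1}\chi(\Gamma z)\ge\left(\sqrt{\tfrac2\pi}-\tfrac12\right)\tau\sqrt D>0.21\,s\sqrt D,\qquad\mathbb E\|T\Gamma\|\le\tfrac54\sqrt D.$$
As $0.21>5/24$, some realization satisfies $\min_{\|z\|=1}\chi(\Gamma z)>\frac s6\|T\Gamma\|$. In particular $T\Gamma\ne0$, and we take $V:=T\Gamma/\|T\Gamma\|$. ■

**Proof of Theorem 4.1**
Let $d:=2N+2\le4N$. Then $s:=s_{8d}(B)\ge s_{32N}(B)>0$, which implies $d\le n$. Take $V$ from Lemma 4.2. Let $\Pi:\mathbb R^n\to\mathbb R^d$ retain the first $d$ coordinates, let $h\in\mathbb R^d$ be a unit vector, and let $\Gamma\in\mathbb R^{d\times d}$ be Gaussian. Define
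$$G:=\frac{V\Gamma\Pi}{3\sqrt d},\qquad A:=BG,\qquad b:=\frac R{24\sqrt d}BVh.$$
With $\bar x:=8\Pi x/R$, we have
$$f(x)=\frac R{24\sqrt d}\|BV(\Gamma\bar x-h)\|_Y\ge\frac{Rs}{144\sqrt d}\|\Gamma\bar x-h\|.$$

The vector $b$ does not depend on $\Gamma$, and a product with $A$ or $A^T$ can be simulated by one product with $\Gamma$ or $\Gamma^T$. Once its random seed is fixed, the method is therefore a procedure as in Lemma 4.1, with output $8\Pi\hat x/R$ and $\kappa=8$. (If the answers are incompatible with its class, we let it return $0$.) Consider the three events
$$\|\Gamma\|>3\sqrt d,\qquad\|\Gamma^{-1}h\|>8,\qquad\|\Gamma(8\Pi\hat x/R)-h\|\le\frac1{16\sqrt d}.$$
By Proposition 3.2, relation (3), and Lemma 4.1, their probabilities are at most $e^{-2}$, $1/10$, and $1/4$. These numbers add up to less than $1/2$. By Fubini's theorem, there is a matrix $\Gamma$ outside the first two events for which the third has probability less than $1/2$ over the seed.

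For this matrix, $\|G\|\le1$, and $f$ vanishes at the point $(R/8)\Pi^T\Gamma^{-1}h$ of $Q$. Outside the third event,
$$f(\hat x)>\frac{Rs}{2304\,d}\ge\frac{R\,s_{32N}(B)}{9216\,N}.$$
■

**Corollary 4.1** *Every stable class satisfies $K(\mathcal A,\epsilon)\le10^4N(\mathcal A,\epsilon)$.*

**Proof**
Let $N:=N(\mathcal A,\epsilon)$ and $k:=10^4N$. For every $B\in\mathcal A$, the matrices $BG$ of Theorem 4.1 belong to $\mathcal A$. Hence $Rs_k(B)\le Rs_{32N}(B)\le10^4N\epsilon=k\epsilon$. ■

## 5 A smoothing scheme with adaptive weights

For a positive vector $w\in\mathbb R^p$, let $\|u\|_w^2:=\sum_jw_j\|u_j\|^2$ and
$$f_w(x):=\max_{u\in U}\ \langle u,Ax-b\rangle-\tfrac12\|u\|_w^2.$$
This function is convex and differentiable. Its gradient is $A^Tu$, where $u$ is the unique maximizer, and $f_w\le f\le f_w+\frac12\sum_jw_j$.

The following scheme minimizes $f_w$ on a growing subspace, in the tradition of conjugate gradient methods [NY83], which are known to be insensitive to a few large eigenvalues [AL86]. Spending additional products to learn the large directions of $A$ is an idea of [KOS25]. The weights follow a normalized version of the rule of [DHS11].

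The parameters are an integer $k\ge1$ and a vector $\nu\in\Omega$. We put $\eta:=\epsilon/(8k)$, $w_0:=\epsilon\nu/2$, and $E_0:=\{0\}$.

**Algorithm 5.1** *For $t=1,\dots,4k$:*

1. *Find a minimizer $x_t$ of $f_{w_{t-1}}$ on $Q\cap E_{t-1}$, and the corresponding maximizer $u_t\in U$.*
2. *Compute $A^Tu_t$. If it lies in $E_{t-1}$, stop and return $x_t$. Otherwise, write its component orthogonal to $E_{t-1}$ as $\delta_te_t$, with $\delta_t>0$ and $\|e_t\|=1$. Compute $y_t:=Ae_t$.*
3. *Let $w_{t,j}:=(w_{t-1,j}^2+\beta_t^2\|y_{t,j}\|^2)^{1/2}$, where $\beta_t>0$ is chosen so that $\sum_j(w_{t,j}-w_{t-1,j})=\eta$.*
4. *Let $\bar w_t:=w_t+w_{t-1}$ and $v_{t,j}:=\beta_ty_{t,j}/\bar w_{t,j}$. Compute $A^Tv_t$ and set $E_t:=E_{t-1}+\operatorname{span}\{e_t,A^Tv_t\}$. With at most one more product, determine $A$ on $E_t$.*

*Return $x_{4k}$.* ■

Step 1 needs no product, because $A$ is known on $E_{t-1}$. The scheme therefore makes at most $16k$ products. The number $\beta_t$ exists, since $\langle u_t,y_t\rangle=\delta_t>0$ implies $y_t\ne0$. The vectors $e_t$ are orthonormal. The sum of the weights grows from $\epsilon/2$ to $\epsilon$, and
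$$\beta_t^2\|y_{t,j}\|^2/\bar w_{t,j}=w_{t,j}-w_{t-1,j}. \tag{7}$$

We put $\beta:=2R/k^{3/2}$. The first lemma shows that the scheme succeeds when $\beta_t\ge\beta$ often enough. The second one shows that $A$ must be large when this fails.

**Lemma 5.1** *If the scheme stops in Step 2, or if $\beta_t\ge\beta$ for more than $2k$ indices $t$, then its output satisfies $f(\hat x)-f^*\le\epsilon$.*

**Proof**
Let $x^*$ solve (1), and put $\Delta_t:=f_{w_{t-1}}(x_t)-f^*$. Then $f(x_t)-f^*\le\Delta_t+\epsilon/2$. The optimality of $x_t$ means that
$$\langle A^Tu_t,x-x_t\rangle\ge0\qquad\text{for all }x\in Q\cap E_{t-1}. \tag{8}$$
By convexity and $f_{w_{t-1}}(x^*)\le f^*$, we have $\Delta_t\le\langle A^Tu_t,x_t-x^*\rangle$. Taking $x=P_{E_{t-1}}x^*$ in (8), we see that $\Delta_t\le0$ if the scheme stops, which settles that case. Otherwise, we get
$$\Delta_t\le\delta_t|\langle e_t,x^*\rangle|. \tag{9}$$

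Let $t\ge2$. The maximization problem that defines $f_{w_{t-2}}(x_{t-1})$ is strongly concave, so that
$$f_{w_{t-2}}(x_{t-1})\ge\langle u_t,Ax_{t-1}-b\rangle-\tfrac12\|u_t\|_{w_{t-2}}^2+\tfrac12\|u_t-u_{t-1}\|_{w_{t-2}}^2.$$
Using (8) with $x=x_{t-1}$, and $w_{t-2}\le w_{t-1}$, we deduce
$$\Delta_{t-1}-\Delta_t\ge\tfrac12\|u_t-u_{t-1}\|_{w_{t-2}}^2. \tag{10}$$

As $A^Tu_{t-1}\in E_{t-1}$, we have $\delta_t=\langle u_t-u_{t-1},y_t\rangle$. The Cauchy-Schwarz inequality and (7) give $\beta_t^2\delta_t^2\le\eta\|u_t-u_{t-1}\|_{\bar w_t}^2$. Every block of $u_t-u_{t-1}$ has norm at most $2$. The entries of $\bar w_t$ add up to at most $2\epsilon$, and those of the nonnegative vector $\bar w_t-2w_{t-2}$ add up to $3\eta$. With (10), it follows that
$$\beta_t^2\delta_t^2\le\eta\min\{8\epsilon,\ 4(\Delta_{t-1}-\Delta_t)+12\eta\}. \tag{11}$$

Assume for a contradiction that $\Delta_{4k}>\epsilon/2$. By (10), all the $\Delta_t$ then exceed $\epsilon/2$. At most $k-1$ indices satisfy $\langle e_t,x^*\rangle^2>R^2/k$. Hence at least $k+1$ indices $t\ge2$ satisfy both $\beta_t\ge\beta$ and $\langle e_t,x^*\rangle^2\le R^2/k$. For each of them, (9) gives $\beta_t^2\delta_t^2\ge4\Delta_t^2/k^2$. Since $12\eta^2\le\Delta_t^2/k^2$, the two bounds in (11) yield
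$$\Delta_t\le\frac{\epsilon\sqrt k}2\le\frac{(k+1)\epsilon}4,\qquad\Delta_{t-1}-\Delta_t\ge\frac{6\Delta_t^2}{k\epsilon}.$$
Therefore
$$\frac1{\Delta_t}-\frac1{\Delta_{t-1}}\ge\frac1{k\epsilon/6+\Delta_t}>\frac2{(k+1)\epsilon}.$$
At the other indices, $1/\Delta_t$ does not decrease. Summing, we find $1/\Delta_{4k}>2/\epsilon$, a contradiction. ■

We now define
$$\ell_k(A):=\max\Big\{\sum_j\|A_jX\|_F:\ X\in\mathbb R^{n\times k},\ \|X\|\le1\Big\},\qquad H(\omega,\nu):=\sum_j\omega_j\ln\frac{2\omega_j}{\nu_j}.$$

**Lemma 5.2** *Suppose that the scheme completes its $4k$ iterations, and that $\beta_t<\beta$ for at least $2k$ indices. Then, for every $\omega\in\Omega$,*
$$\epsilon<\frac{8R\,\ell_{2k}(A)}{k^{3/2}}\qquad\text{and}\qquad\epsilon<23\sqrt{H(\omega,\nu)}\ \frac{R\,\sigma_k(A_\omega)}k.$$

**Proof**
Let $\mathcal I$ be a set of $2k$ such indices. Let $X$ be the matrix with columns $\beta_te_t$ for $t\in\mathcal I$, so that $\|X\|<\beta$. The columns of $AX$ are the vectors $z_t:=\beta_ty_t$.

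Recall that $w_{t,j}^2=w_{t-1,j}^2+\|z_{t,j}\|^2$. The square root is concave, so the increments $w_{t,j}-w_{t-1,j}$ with $t\in\mathcal I$ can only grow if we delete $w_{0,j}^2$ and the terms outside $\mathcal I$ from this recursion. Thus
$$\sum_{t\in\mathcal I}(w_{t,j}-w_{t-1,j})\le\Big(\sum_{t\in\mathcal I}\|z_{t,j}\|^2\Big)^{1/2}=\|A_jX\|_F.$$
Summing over $j$ gives $\epsilon/4=2k\eta\le\|X\|\,\ell_{2k}(A)$, and the first inequality follows.

For the second one, consider the $2k\times2k$ matrix $C$ with entries $C_{rt}:=\langle v_r,z_t\rangle$ for $r,t\in\mathcal I$. If $r<t$, then $A^Tv_r\in E_{t-1}$, so $C_{rt}=0$. By (7), $C_{tt}=\eta$. Since $\bar w_t$ is nondecreasing in $t$, we have $C+C^T=\eta I+\Theta$, where
$$\Theta_{rt}=\sum_j\langle z_{r,j},z_{t,j}\rangle\min\{1/\bar w_{r,j},\,1/\bar w_{t,j}\}.$$
The identity $\min\{a,a'\}=\int_0^\infty\mathbf 1_{\theta\le a}\mathbf 1_{\theta\le a'}\,d\theta$ shows that $\Theta$ is positive semidefinite. Hence $\langle Cc,c\rangle\ge\frac\eta2\|c\|^2$ for all $c$, and every singular value of $C$ is at least $\eta/2$.

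We can write $C=W^TA_\omega X$, where the column $t$ of $W$ has blocks $\omega_j^{1/2}v_{t,j}$. By (7) and the inequality $\tanh a\le a$ for $a\ge0$,
$$\|v_{t,j}\|^2=\frac{w_{t,j}-w_{t-1,j}}{w_{t,j}+w_{t-1,j}}\le\frac12\ln\frac{w_{t,j}}{w_{t-1,j}}.$$
As $w_{4k}/\epsilon$ is a probability vector, Gibbs' inequality gives
$$\|W\|_F^2\le\frac12\sum_j\omega_j\ln\frac{2w_{4k,j}}{\epsilon\nu_j}\le\frac12H(\omega,\nu).$$
Finally, we use the inequality $\sigma_{2k-1}(C_1C_2)\le\sigma_k(C_1)\sigma_k(C_2)$ (Theorem 3.3.16 in [HJ91]):
$$\frac\epsilon{16k}=\frac\eta2\le\sigma_k(W)\,\sigma_k(A_\omega)\|X\|\le\sqrt{\frac{H(\omega,\nu)}{2k}}\ \sigma_k(A_\omega)\|X\|.$$
Since $\|X\|<2R/k^{3/2}$ and $16\sqrt2<23$, the proof is complete. ■

The two lemmas together give the guarantee of the scheme.

**Theorem 5.1** *Algorithm 5.1 makes at most $16k$ products. Its output satisfies $f(\hat x)-f^*\le\epsilon$ under either of the following conditions:*

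1. *$\epsilon\ge8R\,\ell_{2k}(A)/k^{3/2}$;*
2. *$\epsilon\ge23\sqrt{H(\omega,\nu)}\,R\,\sigma_k(A_\omega)/k$ for some $\omega\in\Omega$.*

*In particular, it suffices that $\epsilon\ge19.2\,R\,\sigma_k(A_\nu)/k$, because $H(\nu,\nu)=\ln2$.* ■

The scheme does not need to know the vector $\omega$ of the second condition.

**Corollary 5.1** *Let $K:=K(\mathcal A,\epsilon)$. Then $N_{\rm det}(\mathcal A,\epsilon)\le410\sqrt{\ln(2p)}\,K$. If $\mathcal A$ is generated by a matrix $B$, then $N_{\rm det}(\mathcal A,\epsilon)\le320K$.*

**Proof**
Take $\nu$ uniform, so that $H(\omega,\nu)\le\ln(2p)$, and let $k:=\lceil24\sqrt{\ln(2p)}\rceil K$. For every $A\in\mathcal A$, some $\omega$ satisfies $R\sigma_k(A_\omega)\le R\sigma_K(A_\omega)\le\frac{24}{23}K\epsilon$. The second condition of Theorem 5.1 then holds, and $16k\le410\sqrt{\ln(2p)}\,K$.

If $\mathcal A$ is generated by $B$, choose $\nu$ with $R\sigma_K(B_\nu)\le1.04\,K\epsilon$, and let $k:=20K$. Every $A=BG$ in the class satisfies $\sigma_k(A_\nu)\le\sigma_K(B_\nu)$, so the last statement of Theorem 5.1 applies. ■

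## 6 Blocks of bounded norm

In this section, $\asymp$ denotes equality up to absolute constant factors. We first allow blocks of different sizes, with prescribed bounds $M_j>0$ on their norms. For $k\ge1$, let
$$M[k]:=\min\Big\{\sum_{j\notin J}M_j\min\{1,\sqrt{m_j/k}\}:\ J\subseteq\{1,\dots,p\},\ \sum_{j\in J}m_j\le k\Big\}.$$
This quantity is nonincreasing in $k$. Compared with $\sum_jM_j$, it drops blocks with at most $k$ rows in total, and it discounts every other block that has fewer than $k$ rows.

**Theorem 6.1** *Let $\mathcal A:=\{A:\|A_j\|\le M_j\text{ for all }j\}$ and $K_0:=\min\{k\ge1:RM[k]\le k\epsilon\}$. Then*
$$N(\mathcal A,\epsilon)\asymp N_{\rm det}(\mathcal A,\epsilon)\asymp\min\{n,K_0\}.$$

**Proof**
*Upper bound.* The matrix $A$ can be read with $n$ products, so we may assume that $k:=K_0\le n$. Let $J$ attain the minimum in $M[k]$. If $J$ contains all the indices, then $k$ products with $A^T$ reveal $A$. Otherwise, put $c_j:=M_j\min\{1,\sqrt{m_j/k}\}$, and choose $\nu\in\Omega$ with $\nu_j\ge c_j/(2M[k])$ for all $j\notin J$.

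Let $A'$ consist of the blocks of $A_\nu$ outside $J$, and let the columns of $X$ be its first $k$ right singular vectors. At most $k$ rows have been deleted, and $\|A_jX\|_F^2\le\min\{m_j,k\}M_j^2=kc_j^2$. Hence
$$\sigma_{2k}(A_\nu)^2\le\sigma_k(A')^2\le\frac{\|A'X\|_F^2}k\le\sum_{j\notin J}\frac{c_j^2}{\nu_j}\le2M[k]^2.$$
Thus $R\sigma_{2k}(A_\nu)\le\sqrt2\,k\epsilon$, and the last statement of Theorem 5.1 applies with the parameter $30k$.

*Lower bound.* The class is stable. Let now $k:=K(\mathcal A,\epsilon)$. By Corollary 4.1, it suffices to prove that $\min\{n,K_0\}\le4k$. We may assume that $d:=2k\le n$.

Put $r_j:=\min\{m_j,d\}$ and $a_j:=M_j/\sqrt{r_j}$. We choose sets $I_j\subseteq\{1,\dots,d\}$ of cardinality $r_j$ as follows. If $m_j\ge d$, we take all the indices. We list the other blocks by decreasing $a_j$, the block $j$ occupying $m_j$ consecutive positions, and we let $I_j$ consist of these positions modulo $d$. Define $B_jx:=M_j(x_i)_{i\in I_j}$, completed with zeros if necessary. Then $B\in\mathcal A$.

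Let $\alpha_1\ge\alpha_2\ge\dots$ be the values $a_j$ read along the list, followed by zeros. For $1\le i\le d$, we have
$$\alpha_i+\alpha_{i+d}+\alpha_{i+2d}+\dots\ge\frac1d\sum_{l>d}\alpha_l.$$
Let $J$ be the set of listed blocks that meet the first $d$ positions. They have at most $2d=4k$ rows in total. Therefore, for every $i\le d$,
$$\sum_{j:\,i\in I_j}a_j\ge\frac1d\sum_{j\notin J}r_ja_j\ge\frac{M[4k]}{\sqrt d}. \tag{12}$$

Fix $\omega\in\Omega$. The matrix $B_\omega^TB_\omega$ is diagonal, with entries $\mu_i:=\sum_{j:\,i\in I_j}M_j^2/\omega_j$ for $i\le d$. The $2k$ numbers $\theta_i:=\sum_{j:\,i\in I_j}\omega_j/r_j$ add up to one, so at least $k$ of them are at most $1/k$. By the Cauchy-Schwarz inequality and (12), $\mu_i\theta_i\ge M[4k]^2/d$. Hence at least $k$ of the $\mu_i$ are at least $M[4k]^2/2$.

It follows that $s_k(B)\ge M[4k]/\sqrt2$. As $Rs_k(B)\le k\epsilon$, we obtain $RM[4k]\le4k\epsilon$, and so $K_0\le4k$. ■

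We finally come to the setting of [Bae06], where all the blocks have $m$ rows. The individual norms $\|A_j\|$ need not be known. We also allow a bound $L$ on the norm of $A$ as an operator into $(Y,\|\cdot\|_Y)$. For $L=M$, this additional constraint is redundant.

**Theorem 6.2** *Let $m_1=\dots=m_p=m$ and $0<L\le M$. Let $\mathcal A$ be the class of matrices with $\sum_j\|A_j\|\le M$ and $\|Ax\|_Y\le L\|x\|$ for all $x$. Then*
$$N(\mathcal A,\epsilon)\asymp N_{\rm det}(\mathcal A,\epsilon)\asymp K_1:=\min\left\{n,\ pm,\ \left\lceil\frac{LR}\epsilon\right\rceil,\ \left\lceil m^{1/3}\Big(\frac{MR}\epsilon\Big)^{2/3}\right\rceil\right\}.$$

**Proof**
*Upper bound.* The matrix can be read with $\min\{n,pm\}$ products. Let $X\in\mathbb R^{n\times2k}$ with $\|X\|\le1$. We have $\|A_jX\|_F\le\sqrt m\,\|A_j\|$. Moreover, by Proposition 3.1,
$$\sum_j\|A_jX\|_F\le\sqrt{\pi/2}\ \mathbb E\|AXg\|_Y\le\sqrt{\pi/2}\ L\sqrt{2k}.$$
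Thus $\ell_{2k}(A)\le\min\{\sqrt m\,M,\sqrt{\pi k}\,L\}$. The first condition of Theorem 5.1 holds for $k=4\lceil m^{1/3}(MR/\epsilon)^{2/3}\rceil$, and also for $k=15\lceil LR/\epsilon\rceil$. Hence $N_{\rm det}(\mathcal A,\epsilon)\le240K_1$.

*Lower bound.* The class is stable. Let $k:=K(\mathcal A,\epsilon)$. By Corollary 4.1, it suffices to prove that $K_1\le4k$, and we may assume that $4k\le\min\{n,pm\}$.

Put $r:=\min\{m,2k\}$ and $q:=\lceil2k/r\rceil$. Then $q\le p$ and $2k\le qr\le4k\le n$. Choose $q$ disjoint groups of $r$ coordinates. For $j\le q$, let $B_j$ extract the $j$th group and multiply it by $\mu:=\min\{M/q,L/\sqrt q\}$. All the other rows of $B$ are zero. Then $B\in\mathcal A$.

For every $\omega\in\Omega$, at least half of the first $q$ weights are at most $2/q$. The corresponding groups contain at least $k$ coordinates, so that
$$s_k(B)\ge\mu\sqrt{q/2}=\frac1{\sqrt2}\min\Big\{L,\frac M{\sqrt q}\Big\}\ge\frac1{\sqrt2}\min\Big\{L,\frac M2\sqrt{\frac mk}\Big\}.$$
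In the last step, we have used $L\le M$ if $q=1$, and $qm=qr\le4k$ otherwise. Since $Rs_k(B)\le k\epsilon$, either $LR/\epsilon\le2k$ or $\sqrt m\,MR/\epsilon\le(2k)^{3/2}$. In both cases, $K_1\le2k$. ■

Take $L=M$ and $\epsilon\le MR$. The order $MR/\epsilon$ obtained in [Bae06] is then optimal exactly when both $m$ and $n$ are at least of order $MR/\epsilon$. In that range it is already optimal for $p=1$, that is, for the largest eigenvalue in a single spin algebra, and randomization does not improve it. For shorter blocks, with $n$ and $p$ large, it can be improved by a factor of order $(MR/(m\epsilon))^{1/3}$, and by no more. In particular, for
$$\min_{\|x\|\le R}\ \sum_{j=1}^p|\langle a_j,x\rangle-b_j|\qquad\text{with}\qquad\sum_j\|a_j\|\le M,$$
the optimal number of products is of order $\min\{n,\ p,\ (MR/\epsilon)^{2/3}\}$.

## References

[AL86] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numerische Mathematik **48** (1986), 499–523.

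[Bae06] M. Baes, *Smoothing techniques in Euclidean Jordan algebras*, CORE Discussion Paper 2006/13, Université catholique de Louvain, 2006.

[BHSW20] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, Conference on Learning Theory, 2020.

[DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of $Ax=b$*, arXiv:2602.04842, 2026.

[DHS11] J. Duchi, E. Hazan, and Y. Singer, *Adaptive subgradient methods for online learning and stochastic optimization*, Journal of Machine Learning Research **12** (2011), 2121–2159.

[DS01] K. Davidson and S. Szarek, *Local operator theory, random matrices and Banach spaces*, Handbook of the Geometry of Banach Spaces, vol. I, North-Holland, 2001, 317–366.

[FLM77] T. Figiel, J. Lindenstrauss, and V. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Mathematica **139** (1977), 53–94.

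[Gor85] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel Journal of Mathematics **50** (1985), 265–289.

[HJ91] R. Horn and C. Johnson, *Topics in Matrix Analysis*, Cambridge University Press, 1991.

[KOS25] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, arXiv:2509.04426, 2025.

[KOS26] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving matrix games with near-optimal matvec complexity*, arXiv:2601.02347, 2026.

[KS25] G. Kornowski and O. Shamir, *The oracle complexity of simplex-based matrix games*, Conference on Learning Theory, 2025; extended version on arXiv.

[Lew78] D. R. Lewis, *Finite dimensional subspaces of $L_p$*, Studia Mathematica **63** (1978), 207–212.

[Lew96] A. S. Lewis, *Derivatives of spectral functions*, Mathematics of Operations Research **21** (1996), 576–588.

[LZX23] Y. Liu, H. Zhao, Y. Xu, P. Yue, and C. Fang, *Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization*, arXiv preprint, 2023.

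[MO25] N. S. Manoj and M. Ovsiankin, *The change-of-measure method, block Lewis weights, and approximating matrix block norms*, ACM-SIAM Symposium on Discrete Algorithms, 2025.

[Nem92] A. Nemirovski, *Information-based complexity of linear operator equations*, Journal of Complexity **8** (1992), 153–175.

[Nes05] Y. Nesterov, *Smooth minimization of non-smooth functions*, Mathematical Programming **103** (2005), 127–152.

[NY83] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*, John Wiley, 1983.

[OX21] Y. Ouyang and Y. Xu, *Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems*, Mathematical Programming **185** (2021), 1–35.

[SST06] A. Sankar, D. Spielman, and S.-H. Teng, *Smoothed analysis of the condition numbers and growth factors of matrices*, SIAM Journal on Matrix Analysis and Applications **28** (2006), 446–476.

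[XY97] G. Xue and Y. Ye, *An efficient algorithm for minimizing a sum of Euclidean norms with applications*, SIAM Journal on Optimization **7** (1997), 1017–1036.
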